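# THE THRESHOLD FOR OMITTING THE BETTER KNOWN ARM IN A TWO-STAGE BANDIT

Claude

*Autonomous unpublished manuscript*

Key Words: Bernoulli bandit; Two-stage design; Prior sample size; Sharp threshold

## ABSTRACT

Consider a two-stage trial of $N$ patients in which the success probabilities of two treatments have priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$, $c\ge1$. Yue (1999) proved that the second treatment is left out of the first stage once $c$ is large enough, and left the smallest such $c$ undetermined even for $\alpha=\beta$. We give an exact formula for this threshold for every $N$ and every $\alpha=\beta>0$. For arbitrary $\alpha$ and $\beta$ we give an explicit upper bound, and prove that the threshold equals $\sqrt{N/(2(\alpha+\beta))}+O(N^{1/4})$. The results extend to a geometric number of patients.

## 1. INTRODUCTION

In a two-stage trial, a first group of patients is divided between two treatments, or *arms*, and everyone else receives the arm that then looks better. The designer wants the expected number of successes to be as large as possible. Often one arm is a standard treatment with a long record. How long must that record be before further experiment on the standard stops being worthwhile?

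Designs of this kind go back to Colton (1963) and, for Bernoulli responses, Canner (1970). Berry and Pearson (1985) and Witmer (1986) studied the case of one completely known arm. Cheng and Berry (1995) obtained structural properties of designs in several stages, and Hardwick and Stout (2002) gave algorithms for computing them. Cheng, Su and Berry (2003) showed that the optimal first-stage sizes are of order $\sqrt N$, with one or with two unknown arms. Stallard et al. (2017) extended this to exponential families. These asymptotic results keep the priors fixed as $N$ grows, so they do not locate the passage from two sampled arms to one.

The closest work is that of Yue (1999), who took two unknown arms with equal prior means. Yue's main theorem says that the better known arm is omitted if its prior is sufficiently concentrated. In this paper we determine how concentrated the prior must be. The answer is exact for symmetric priors and asymptotically sharp for all beta priors.

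The difficulty is that the value of an observation depends on how two lattices of posterior means are aligned. In particular, the value of information is not concave in the sample sizes (see Frazier and Powell, 2010, for this phenomenon in selection problems). We compare a design with weighted combinations of its neighbors, chosen so that the comparison holds for every alignment.

## 2. ASSUMPTIONS

The success probabilities are independent, with
$$\theta_1\sim Beta(\alpha,\beta),\qquad \theta_2\sim Beta(c\alpha,c\beta),\qquad \alpha,\beta>0,\quad c\ge1 .$$
The strategy $(a,b)$ assigns $a$ first-stage patients to arm 1 and $b$ to arm 2. The remaining patients receive the arm with the larger posterior mean. Throughout,
$$m=\alpha+\beta,\quad M=cm,\quad \kappa=\min\{\alpha,\beta\},\quad n=a+b,\quad L=m+a,\quad R=M+b .$$
Thus $m,M$ are the prior sample sizes and $L,R$ the posterior sample sizes. As in Yue (1999), ties between strategies are broken by taking the least $n$ and then the least $b$. The resulting optimal strategy is $(K_1^*,K_2^*)$.

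Yue (1999, Theorem 3.3) showed that the utility of each fixed strategy is non-increasing in $c$. Since the utility of $(a,0)$ does not involve $c$, the property $K_2^*=0$ persists when $c$ increases. The *threshold*
$$c_0=\inf\{c\ge1:K_2^*=0\}$$
therefore separates the values of $c$ for which arm 2 is sampled from those for which it is not. Yue's main theorem (Theorem 3.1 there) is the statement $c_0<\infty$. The estimates in its proof require $c$ to be at least of order $N^2$.

Let $Z_a$ and $W_b$ be the posterior means of $2\theta_1-1$ and $2\theta_2-1$. They are independent martingales in $(-1,1)$ with common mean $w_0=(\alpha-\beta)/m$. Their possible values, which we call *atoms*, are spaced $2/L$ and $2/R$ apart, and
$$Var(W_b)=\frac{(1-w_0^2)\,b}{(M+1)R}. \tag{1}$$
Put
$$H(a,b)=E|Z_a-W_b|,\qquad h_a=H(a,0).$$
By Jensen's inequality, $H$ is non-decreasing in each argument.

## 3. KNOWN TRIAL LENGTH

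Let $N\ge2$ be known, and let $r(n)=(N-n)^+$. Since $\max\{x,y\}=(x+y+|x-y|)/2$, the expected number of successes is
$$U(a,b)=\frac{N\alpha}{m}+\frac14\,r(n)H(a,b). \tag{2}$$

**Theorem 3.1** *(i) For all $\alpha,\beta$ and $N$, we have $K_2^*=0$ whenever $c(c\kappa-m-2)\ge N+1$. In particular,*
$$c_0\le\frac{m+2}{\kappa}+\sqrt{\frac{N+1}{\kappa}} .$$

*(ii) For fixed $\alpha$ and $\beta$, as $N\to\infty$,*
$$c_0=\sqrt{\frac{N}{2(\alpha+\beta)}}+O(N^{1/4}).$$

*(iii) Let $\alpha=\beta$, and let $k$ be the least odd positive integer with*
$$m(N-k-2)\le2(k+1)(m+k+2).$$
*Then*
$$c_0=\max\Big\{1+\frac{k-1}{m},\ \frac{N-k-2}{2(k+1)}-\frac1m\Big\}.$$
*Moreover, $K_2^*=0$ if and only if $c\ge c_0$, and in that case $K_1^*=k$.*

Table 3.1 evaluates the formula in (iii). The column $N=10$ reproduces the thresholds computed by Yue. The column $N=20$ shows the failure of unimodality that Yue observed.

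Table 3.1 The threshold $c_0$, with $k$ in parentheses

| $\alpha=\beta$ | $N=10$ | $N=20$ | $N=100$ |
|---|---|---|---|
| 1 | 5/4 (1) | 2 (3) | 5 (9) |
| 2 | 3/2 (1) | 13/8 (3) | 7/2 (11) |
| 3 | 4/3 (3) | 5/3 (5) | 3 (13) |
| 4 | 5/4 (3) | 3/2 (5) | 11/4 (15) |
| 5 | 6/5 (3) | 7/5 (5) | 399/160 (15) |

The proofs rest on the value of a single observation, which Frazier, Powell and Dayanik (2008) call the knowledge gradient. Suppose an observation raises the posterior sample size of an arm from $R-1$ to $R$. Its mean $w$ then moves to
$$w^+=w+\frac{1-w}{R}\qquad\text{or}\qquad w^-=w-\frac{1+w}{R},$$
with probabilities $(1+w)/2$ and $(1-w)/2$. Its expected distance from a point $z$ increases by
$$T_R(w,z)=\big[\min\{(1-w)(z-w^-),(1+w)(w^+-z)\}\big]^+=\big[\psi_R(w)-wz-|w-z|\big]^+, \tag{3}$$
where $\psi_R(w)=w^2+(1-w^2)/R$. Consequently
$$\begin{aligned}H(a,b)-H(a,b-1)&=E\,T_R(W_{b-1},Z_a),\\ H(a,b)-H(a-1,b)&=E\,T_L(Z_{a-1},W_b).\end{aligned} \tag{4}$$
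The gain (3) is positive only for $z\in(w^-,w^+)$. These intervals have length $2/R$ and are disjoint for distinct atoms $w$.

Define
$$C_a=(m+a)\max_z\,(1-z^2)P(Z_a=z).$$
The identity in the next lemma is a summation of De Moivre's type; see Diaconis and Zabell (1991).

**Lemma 3.2** *The sequence $C_a$ is non-increasing, and $C_{a-1}=mLh_a/a$ for $a\ge1$.*

**Proof:** If a success takes an atom $x$ of $Z_{a-1}$ to $z$, then $(L-1)(1-x)=L(1-z)$. The mass carried to $z$ in this way is therefore at most $C_{a-1}/(2L(1-z))$. Likewise a failure carries at most $C_{a-1}/(2L(1+z))$. Adding these gives $C_a\le C_{a-1}$.

Let $P_a(s)$ be the probability of $s$ successes in $a$ observations on arm 1, and put
$$g(s)=(a-s)(\alpha+s)P_a(s)=(s+1)(\beta+a-s-1)P_a(s+1).$$
Then $g(s-1)-g(s)=(ms-a\alpha)P_a(s)$. At $s$ successes, $Z_a-w_0=2(ms-a\alpha)/(mL)$. Summing the positive terms gives $h_a=4\max_s g(s)/(mL)$. On the other hand,
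$$g(s)=\tfrac14a(L-1)(1-x^2)P_{a-1}(s),\qquad 0\le s\le a-1,$$
where $x$ is the value of $Z_{a-1}$ at $s$ successes. Hence $\max_s g(s)=aC_{a-1}/4$. □

**Lemma 3.3** *(i) If $a\ge1$, then $H(a,b)-H(a-1,b)\le C_{a-1}/(L(L-1))$.*

*(ii) If $b\ge1$ and $L\le R$, then $H(a,b)-H(a,b-1)\le C_a/(LR)$.*

*(iii) If $a,b\ge1$ and $J=\min\{L,R\}$, then*
$$H(a,b)-H(a-1,b-1)+\Big(\frac RJ-1\Big)\big[H(a,b)-H(a,b-1)\big]\le\frac{C_{a-1}}{J(J-1)} .$$

**Proof:** Fix a value $w$ of the posterior mean of arm 2. At most one atom $x$ of $Z_{a-1}$ has $T_L(x,w)>0$, and $T_L(x,w)\le(1-x^2)/L$. With (4), this proves (i).

Put $\xi(z)=(z-w)/(1-z)$ for $z\ge w$, and $\xi(z)=(w-z)/(1+z)$ for $z\le w$. For every $R>1$,
$$T_R(w,z)\le(1-z^2)\,\frac{R-1}{R}\Big(\frac1{R-1}-\xi(z)\Big)^+. \tag{5}$$
Indeed, by (3), equality holds if $1-z^2$ is replaced by the smaller quantity $(1+\min\{w,z\})(1-\max\{w,z\})$. In particular $T_R(w,z)\le(1-z^2)/R$. When $L\le R$, at most one atom of $Z_a$ lies in $(w^-,w^+)$, and (ii) follows.

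By (3), $R\,T_R(w,z)$ is non-increasing in $R$. For (iii) it is thus enough to show that
$$E\,T_L(Z_{a-1},w)+E\,T_J(w,Z_a)\le\frac{C_{a-1}}{J(J-1)}. \tag{6}$$
Let $t_0=1/(L-1)$ and $t_1=1/(J-1)\ge t_0$, and let $\xi_*$ be the least value of $\xi$ on the atoms of $Z_a$. Suppose $T_L(x,w)>0$ for an atom $x$ of $Z_{a-1}$. Then the two successors of $x$ are the atoms of $Z_a$ on either side of $w$, and (3) gives $T_L(x,w)=(1-x^2)\xi_*(L-1)/L$. Together with the proof of (i), this yields
$$E\,T_L(Z_{a-1},w)\le\frac{C_{a-1}}L\min\{\xi_*,t_0\}.$$

Next let $S(t)=\sum_z(t-\xi(z))^+$, summed over the atoms of $Z_a$. The set $\{\xi<t\}$ is an open interval of length $2t/(1+t)$, so it contains at most $\lceil Lt/(1+t)\rceil$ atoms. This number is 1 at $t=t_0$ and is at most $2(L-1)t$ for $t\ge t_0$. Integrating from $t_0$ to $t_1$,
$$S(t_1)\le(t_0-\xi_*)^++(L-1)t_1^2-t_0 .$$
By (5) and Lemma 3.2, $E\,T_J(w,Z_a)\le C_{a-1}S(t_1)(J-1)/(LJ)$. The left side of (6) is therefore at most
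$$\frac{C_{a-1}}L\Big[t_0+\frac{J-1}J\big((L-1)t_1^2-t_0\big)\Big]=\frac{C_{a-1}}{LJ}\big[t_0+(L-1)t_1\big]\le\frac{C_{a-1}t_1}{J}.\qquad □$$

**Lemma 3.4** *Let $b\ge1$. Then $H(a,b)\le H(a+1,b-1)$ in each of the following cases:*

*(i) $L+1\le c\kappa$;*

*(ii) $\alpha=\beta$, $L\le M$, and either $a=0$ or $L+b\le M+2$.*

**Proof:** In both cases $L+1\le R$. By (3) and (4), it suffices to prove $\psi_{L+1}(z)\ge\psi_R(w)$ for atoms $z$ of $Z_a$ and $w$ of $W_{b-1}$ with $w^-<z<w^+$. This is clear if $w=0$. Interchanging success and failure if necessary, we may assume $w>0$.

Put $y=\max\{w^-,0\}$. Then $y\le|z|$ and $(R-1)(w-y)\le1+y$, so
$$\begin{aligned}R\big[\psi_{L+1}(z)-\psi_R(w)\big]&\ge(1-y^2)\Big(\frac R{L+1}-1\Big)-(R-1)(w^2-y^2)\\&\ge(1+y)\Big[\frac{(1-y)R}{L+1}-(1+w)\Big].\end{aligned}$$
In case (i) the last bracket is non-negative, because $(1-y)R\ge(1-w)(R-1)\ge2c\kappa\ge2(L+1)$.

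In case (ii), $w=t/(R-1)$ for an integer $1\le t\le b-1$, and $y=w^-=(t-1)/R$. Thus $z>0$, which rules out $a=0$. Now $L+b\le M+2$ gives $R-L\ge2t$, and
$$(1-y)R=R-t+1\ge L+1+t\ge(L+1)(1+w).\qquad □$$

The proofs of Theorem 3.1(i) and (ii) use only the following properties of $r$, where ratios are taken when their denominators are positive:
$$\frac{r(n)}{r(n-j)}\le1-\frac j{N+1}\qquad(n\ge2,\ j=1,2), \tag{7}$$
$$N-n\le r(n)\le Ne^{-n/N}\quad(n\ge0),\qquad\frac{r(n+j)}{r(n)}\ge1-\frac j{N-n}\quad(n<N,\ j\ge0). \tag{8}$$

**Proof of Theorem 3.1(i):** We first derive a condition that holds, for any $c$, whenever the optimal strategy $(a,b)$ has $a,b\ge1$. By optimality and (7),
$$H(a,b)-H(a,b-1)\ge\frac{H(a,b)}{N+1},\qquad H(a,b)-H(a-1,b-1)\ge\frac{2H(a,b)}{N+1}.$$
Insert these in Lemma 3.3(iii), and use Lemma 3.2 with $h_a\le H(a,b)$. The result is
$$(J+R)(J-1)\le m(N+1)\frac La,\qquad J=\min\{L,R\}. \tag{9}$$

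Now let $c(c\kappa-m-2)\ge N+1$, and suppose the optimal strategy has $b\ge1$. Lemma 3.4(i) and the rule for ties force $L+1>c\kappa$. Hence $a-1>c\kappa-m-2>0$, and (9) applies.

If $L\le R$, then (9) and $L/(L-1)\le a/(a-1)$ give $c(a-1)<N+1$. If $L>R$, then (9) and $L/a\le R/(R-m)$ give $2c(R-m)\le N+1$. Both $a-1$ and $R-m$ exceed $c\kappa-m-2$, so either conclusion contradicts the hypothesis. □

For part (ii), let $f$ be the density of $\eta=2\theta_1-1$, and put
$$\phi(w)=E|\eta-w|,\qquad\sigma(w)=(1-w^2)f(w).$$
Fix a compact interval $I\subset(-1,1)$ with $w_0$ in its interior. Expansions like the next one underlie the square-root rule of Cheng, Su and Berry (2003). We include a proof because we need a uniform remainder.

**Lemma 3.5** *Uniformly for $w\in I$, we have $E|Z_a-w|=\phi(w)-\sigma(w)/L+O(L^{-2})$ as $a\to\infty$.*

**Proof:** Given $Z_a=z$, the variable $\eta$ has mean $z$ and variance $(1-z^2)/(L+1)$. Its third and fourth central moments are $O(L^{-2})$, uniformly in $z$. For $g\in C^4[-1,1]$, apply Taylor's theorem first to $g$ and then to $(1-z^2)g''(z)$. This gives
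$$Eg(Z_a)=Eg(\eta)-\frac1{2L}\int\sigma g''+O(L^{-2}). \tag{10}$$

On compact subsets of $(-1,1)$, Stirling's series shows that an atom $z$ has mass $(2/L)\{f(z)+f_1(z)/L+O(L^{-2})\}$ for a smooth function $f_1$. Let $g$ be continuous, compactly supported in $(-1,1)$, and smooth except for at most one corner. The trapezoidal rule then gives
$$Eg(Z_a)=\int g\,(f+f_1/L)+O(L^{-2}).$$
Comparison with (10) for smooth $g$ shows that $f_1=-\sigma''/2$. So (10) also holds when $g$ has a corner, with $g''$ read as a measure.

Finally write $|z-w|=\chi(z)|z-w|+(1-\chi(z))|z-w|$, where $\chi$ is smooth, compactly supported in $(-1,1)$, and equal to 1 near $I$. Both terms satisfy (10) uniformly in $w\in I$. The second derivative of their sum is a mass 2 at $w$. □

**Proof of Theorem 3.1(ii):** Put $L_0=\sqrt{mN/2}$, $a_0=\lceil L_0-m\rceil$, $\phi_0=\phi(w_0)$ and $\sigma_0=\sigma(w_0)$. We must show that $mc_0=L_0+O(N^{1/4})$. We consider only $M\ge L_0/2$ and large $N$. All implied constants depend only on $\alpha$ and $\beta$.

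Since $\sigma'(w)=-m(w-w_0)f(w)$, the maximum of $\sigma$ is $\sigma_0$, and $\phi_0=2\sigma_0/m$. Thus $N\sigma_0=\phi_0L_0^2$. By (1), Taylor's theorem and Chebyshev's inequality, uniformly in $b$,
$$H(a,b)\le E\phi(W_b)=\phi_0+O(N^{-1/2}),\qquad E[\sigma(W_b);W_b\in I]=\sigma_0+O(N^{-1/2}). \tag{11}$$
For $w\notin I$ we use only the fact that $E|Z_a-w|$ is non-decreasing in $a$ and at most $\phi(w)$.

*Step 1: the size of the optimal strategy $(a,b)$.* By Lemma 3.5, $r(a_0)h_{a_0}=N\phi_0-O(\sqrt N)$. So (8) and (11) imply
$$n=O(\sqrt N),\qquad H(a,b)\ge\phi_0-O(N^{-1/2}).$$
Suppose $L\le\delta\sqrt N$ for a fixed $\delta>0$. Raising $a$ to $\lceil\delta\sqrt N\rceil$ and applying Lemma 3.5 and (11) gives, for large $N$,
$$H(a,b)\le\phi_0+O(N^{-1/2})-\frac{\sigma_0}{2\delta\sqrt N}.$$
This is impossible if $\delta$ is small. Hence $L$ is of exact order $\sqrt N$.

If $a<a_0$, then
$$\sigma_0\Big(\frac1L-\frac1{L_0}\Big)-O(N^{-1})\le H(a_0,b)-H(a,b)\le\frac{\phi_0(L_0-L)}N+O(N^{-1}).$$
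The first inequality follows from Lemma 3.5 and (11). The second follows from optimality, (8) and (11). Multiplying by $N/\phi_0$ gives $(L_0-L)^2/L=O(1)$. In all cases, therefore, $L\ge L_0-O(N^{1/4})$.

*Step 2: the upper bound.* If the optimal strategy has $b\ge1$, then (9) gives
$$(J+R)(J-1)\le2L_0^2+O(L_0).$$
Either $J=R$, or $J=L\ge L_0-O(N^{1/4})$. In both cases $M<R\le L_0+O(N^{1/4})$.

*Step 3: the lower bound.* Now put $b=\lceil N^{1/4}\rceil$ and $M=L_0-Db$, where $D>1$ is a constant. If $K_2^*=0$, then Step 1 and Lemma 3.5 show that the optimal value of $rH$ is
$$N\phi_0-\phi_0\Big(L+\frac{L_0^2}L\Big)+O(1)\le N\phi_0-2\phi_0L_0+O(1). \tag{12}$$
Consider instead the strategy $(a_0,b)$. Here $|W_b-w_0|\le2b/R=O(N^{-1/4})$ and $Var(W_b)=O(N^{-3/4})$. Since $\phi''=2f$ and $\sigma\le\sigma_0$, Lemma 3.5 and (1) give
$$H(a_0,b)\ge\phi_0-\frac{\sigma_0}{L_0}+\frac{\sigma_0b}{R^2}-O(N^{-1}).$$
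As $R=L_0-(D-1)b$, we obtain
$$\begin{aligned}r(a_0+b)H(a_0,b)&\ge N\phi_0-2\phi_0L_0+\phi_0b\Big(\frac{L_0^2}{R^2}-1\Big)-O(1)\\&\ge N\phi_0-2\phi_0L_0+2\phi_0(D-1)\sqrt{2/m}-O(1).\end{aligned}$$
The implied constants do not depend on $D$ once $M\ge L_0/2$. For a large enough $D$ this exceeds (12), so $K_2^*\ge1$. Hence $mc_0\ge L_0-Db$. □

We turn to the exact formula, and assume $\alpha=\beta$ until the end of the section. The atoms of $Z_a$ are now $A/L$ for $A=-a,-a+2,\dots,a$, and similarly for $W_b$. By symmetry,
$$H(a,b)=E\max\{|Z_a|,|W_b|\}=h_a+E(|W_b|-|Z_a|)^+. \tag{13}$$

The ratio of consecutive terms shows that a symmetric beta-binomial distribution with parameters at least 1 is non-increasing away from its center. This applies to $W_b$ when $M\ge2$. For every $\alpha>0$ it also applies to the weights $(1-z^2)P(Z_a=z)$, which are proportional to beta-binomial probabilities with parameters $(\alpha+1,\alpha+1)$. So the maximum defining $C_a$ is attained at a central atom.

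Write $d_a=P(Z_a=0)$. For odd $j$ and $z=1/(m+j)$, we have $d_{j+1}=(1-z)P(Z_j=z)$. Together with (4) and Lemma 3.2, this gives, for odd $j$,
$$\begin{gathered}C_j=C_{j+1}=(m+j+1)d_{j+1},\qquad d_{j+1}=\frac{mh_j}{j+1},\\ h_{j+1}=h_j,\qquad h_{j+2}=h_j+\frac{d_{j+1}}{m+j+2}.\end{gathered} \tag{14}$$
In particular $d_2>d_4>\cdots$.

Outside the range of Lemma 3.4, we combine the exchange of an observation with the addition of one.

**Lemma 3.6** *Let $\alpha=\beta$, $M\ge2$, $L\le M$ and $b\ge3$. Put $\varepsilon=1-(L+1)/R$. Then*
$$H(a,b)-H(a,b-1)\le(1-\varepsilon)\big[H(a+1,b-1)-H(a,b-1)\big]+\varepsilon\big[H(a+1,b)-H(a,b)\big].$$

**Proof:** By (4) and symmetry, it suffices to show for $0\le z<1$ that
$$E\,T_R(W_{b-1},z)\le(1-\varepsilon)E\,T_{L+1}(z,W_{b-1})+\varepsilon E\,T_{L+1}(z,W_b). \tag{15}$$
At most one atom $w=t/(R-1)$ contributes to the left side. Suppose there is one, and let $q$ be its probability. Since $w^+=(t+1)/R>z\ge0$, the integer $t$ is non-negative. By (3),
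$$T_R(w,z)-(1-\varepsilon)T_{L+1}(z,w)\le\frac{R-1}R(w^2-z^2)-\varepsilon\{|w-z|+z(w-z)\}.$$
If $w\le z$, the right side is non-positive and (15) follows. Otherwise put $u=w-z>0$. As $t/R\le(b-1)/R\le\varepsilon$, the right side is at most
$$u\{2t/R-\varepsilon(1+z)\}\le\varepsilon u(1-z).$$

The atom $w^-=(t-1)/R$ of $W_b$ makes up this deficit. It is reached from $w$ by a failure and from $(t-2)/(R-1)$ by a success. The latter atom has probability at least $q$, because $t\ge1$ and $M\ge2$. Therefore
$$P(W_b=w^-)\ge q\,\frac{R-2}{R-1}.$$
Also $z-w^-=\{1+z-(R-1)u\}/R>0$, so
$$T_{L+1}(z,w^-)\ge(1-z)\Big[(1+z)\Big(\frac1{L+1}-\frac1R\Big)+\frac{(R-1)u}R\Big]\ge(1-z)\frac{(R-1)u}{L+1}.$$
Since $R-2\ge L+1$, the product of these two bounds is at least $qu(1-z)$. This proves (15). □

Let $\ell$ be the odd positive integer with $m+\ell-1\le M<m+\ell+1$, and put
$$Q=m+\ell+1,\qquad C=C_\ell=C_{\ell+1},\qquad\lambda=\frac{d_{\ell+1}}{2(M+1)}=\frac C{2Q(M+1)} .$$
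Note that $M<Q\le M+2$. The main step is to show that the values of all strategies lie under a single straight line.

**Lemma 3.7** *Let $\alpha=\beta$. For all $a,b\ge0$,*
$$H(a,b)\le h_\ell+\lambda(a+b-\ell),$$
*with equality at $(\ell,0)$ and $(\ell+1,1)$.*

**Proof:** Let $F(a,b)=H(a,b)-\lambda(a+b)$. Since $H$ is bounded, $F$ has a maximum. Choose a maximizer $(a,b)$ with the least $a+b$, and then the least $b$. We show that $F(a,b)\le F(\ell,0)$.

*Case 1: $b=0$.* By (14), the increment $h_{j+2}-h_j$ is at least $2\lambda$ for odd $j<\ell$, and at most $2\lambda$ for odd $j\ge\ell$. Also $h_{j+1}=h_j$ for odd $j$, and $h_1-h_0=1/(m+1)>\lambda$. Hence $F(a,0)\le F(\ell,0)$.

*Case 2: $b\ge1$ and $a\le\ell-1$.* Here $L\le M$. The choice of $(a,b)$ gives
$$H(a+1,b-1)<H(a,b),\qquad H(a+1,b)-H(a,b)\le\lambda<H(a,b)-H(a,b-1).$$
If $a=0$ or $b\le2$, the first inequality contradicts Lemma 3.4(ii). Otherwise $b\ge3$ and $\ell\ge3$, so $M>2$, and the inequalities contradict Lemma 3.6. This case does not occur.

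*Case 3: $b\ge1$ and $a=\ell+e$ with $e\in\{0,1\}$.* By (13) and (14), we must show that
$$G:=E(|W_b|-|Z_a|)^+\le\lambda(b+e).$$

First let $b\ge4$, and put $\gamma=Q/R<1$. We claim that
$$\frac{w-z}{1-z^2}\le w-\gamma z\qquad\text{for }0\le z\le w\le b/R .$$
This follows from $\gamma z^2-wz+1-\gamma\ge0$. If $\gamma\le1/2$, that quadratic is at least $(1-z)(1-\gamma(1+z))\ge0$. If $\gamma>1/2$, its discriminant is non-positive, since $4\gamma(1-\gamma)\ge2(b-2)/R\ge b/R\ge w^2$.

For $y\ge0$ we also have
$$\sum_{A\equiv a\ (\mathrm{mod}\ 2)}(y-|A|)^+\le\frac{y^2+e}2,$$
because a sum with $i\ge1$ positive terms equals $iy-(i^2-e)/2$. For $0\le w\le b/R$, the two inequalities give
$$E(w-|Z_a|)^+\le\frac CL\sum_{A\equiv a\ (\mathrm{mod}\ 2)}\Big(w-\frac{\gamma|A|}L\Big)^+\le\frac{Cw^2}{2\gamma}+\frac{eC\gamma}{2L^2}.$$
Put $w=|W_b|$ and use (1). Since $L=Q$ when $e=1$, we get $G\le\lambda b+eC/(2QR)\le\lambda(b+e)$.

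Next let $b\le3$ and $e=1$. For $b=1,2$, only $Z_a=0$ contributes to $G$, because $2/Q\ge b/R$. As $E|W_1|=E|W_2|=1/(M+1)$, we have $G=2\lambda$. This also proves the asserted equality at $(\ell+1,1)$. By Lemma 3.3(ii), a third observation adds at most $C/(Q(M+3))<2\lambda$.

Finally let $b\le3$ and $e=0$, and put $z=1/L$, so that $(M+1)z\ge1$. For $b=1$ we have $G=0$. For $b=2,3$, only $|Z_a|=z$ and $|W_b|=b/R$ can contribute. The first event has probability $4\lambda(M+1)/(1-z)$. The second has probability $(M+2)/(2(M+1))$ if $b=2$, and $(M+4)/(4(M+1))$ if $b=3$. The two values of $G$ are thus
$$\frac{2\lambda\,[2-(M+2)z]^+}{1-z}\le2\lambda,\qquad\frac{\lambda\,[3+3/(M+3)-(M+4)z]^+}{1-z}\le3\lambda .$$

*Case 4: $b\ge2$ and $a\ge\ell+2$.* Here $L\ge Q+1$ and $R\ge M+2$, so $J=\min\{L,R\}$ satisfies $J(J-1)\ge Q(M+1)$. Lemmas 3.2 and 3.3(iii) give $H(a,b)-H(a-1,b-1)\le2\lambda$. This contradicts the minimality of $a+b$.

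*Case 5: $b=1$ and $a\ge\ell+2$.* Here $R=M+1$, $L\ge Q+1>R$ and $\lambda=C/(2QR)$. If $L\ge2R$, Lemma 3.3(i) gives $H(a,1)-H(a-1,1)\le\lambda$, contrary to minimality. So $L<2R$, and only atoms $A/L$ with $|A|\le1$ contribute to the last term of (13).

If $a$ is even, then $H(a,1)=h_{a-1}+d_a/R\le h_{a-1}+2\lambda$. Thus $F(a,1)\le F(a-1,0)$, again contrary to minimality.

If $a$ is odd, then (13), (14) and $R\ge Q-1$ give
$$\begin{aligned}H(a,1)-h_{a-2}&=\frac{C_{a-1}}{L(L-1)}+\frac{2C_a(L-R)}{R(L^2-1)}\le\frac CR\Big[\frac{2L}{L^2-1}-\frac R{L(L+1)}\Big]\\&\le\frac CR\Big[\frac1L+\frac1{L-1}-\frac Q{L(L+1)}\Big].\end{aligned}$$
The function $3/(2x)+x/(L(L+1))$ decreases on $(0,L-1]$, an interval that contains $Q$. Its value at $L-1$ is at least $1/L+1/(L-1)$, because $L(L+1)\ge4(L-1)$. The last bracket is therefore at most $3/(2Q)$. Hence $H(a,1)-h_{a-2}\le3\lambda$ and $F(a,1)\le F(a-2,0)$, contrary to minimality. □

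**Proof of Theorem 3.1(iii):** We use only that $r$ is log-concave, decreases strictly while positive, and has $r(1)>0$. For odd $j$ define
$$\tau(j)=\frac{m\,r(j+2)}{(j+1)\{r(j)-r(j+2)\}}-1, \tag{16}$$
with $\tau(j)=-1$ if $r(j+2)=0$. By log-concavity, $\tau$ is non-increasing. For known $N$ we have $\tau(j)=m(N-j-2)^+/(2(j+1))-1$. So $k$ is the least odd positive integer with $\tau(k)\le m+k+1$, and the claim is that
$$K_2^*=0\quad\text{if and only if}\quad M\ge\max\{m+k-1,\ \tau(k)\}. \tag{17}$$

By (14), for odd $j$ the strategy $(j+2,0)$ is strictly better than $(j,0)$ exactly when $\tau(j)>m+j+1$. Moreover, $(j+1,0)$ is no better than $(j,0)$, and $(0,0)$ is worse than $(1,0)$. Thus $(k,0)$ is the shortest of the best strategies with $b=0$, and $r(k)>0$. In the same way, (14) and the equality in Lemma 3.7 show that $(\ell+1,1)$ is strictly better than $(\ell,0)$ exactly when $\tau(\ell)>M$.

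Suppose the inequality in (17) holds. Then $\ell\ge k$, so $\tau(\ell)\le\tau(k)\le M$. The sequence $r(n)\{h_\ell+\lambda(n-\ell)\}$, $n\ge\ell$, is log-concave, and its value at $\ell+2$ is at most its value at $\ell$. The same is then true of all later values. By Lemma 3.7, no strategy with $n\ge\ell+2$ beats $(\ell,0)$, so the optimal strategy has $n\le\ell+1$.

The optimal strategy is not $(\ell,1)$, since $H(\ell,1)=h_\ell$. Every other strategy with $n\le\ell+1$ and $b\ge1$ has $L\le M$ and $L+b\le M+2$. It is excluded by Lemma 3.4(ii) and the rule for ties. Therefore $(K_1^*,K_2^*)=(k,0)$.

Conversely, if $M<m+k-1$, then $k\ge3$, and (13) and (14) give
$$H(k-1,1)\ge h_{k-1}+\frac{d_{k-1}}{M+1}>h_{k-1}+\frac{d_{k-1}}{m+k}=h_k .$$
So $(k-1,1)$ is strictly better than $(k,0)$. If instead $m+k-1\le M<\tau(k)$, then $\ell=k$, and $(k+1,1)$ is strictly better than $(k,0)$. In both cases $K_2^*\ge1$. □

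## 4. UNKNOWN TRIAL LENGTH

Now let $N$ be random and independent of the success probabilities and the responses, with $EN<\infty$ and $P(N\ge2)>0$. The prior means are equal, so the order of the first-stage assignments is immaterial. Formula (2) becomes
$$U(a,b)=\frac\alpha m\,EN+\frac14\,r(n)H(a,b),\qquad r(n)=E(N-n)^+ .$$
The function $H$ is unchanged. Its monotonicity in $c$ and Lemmas 3.2–3.7 therefore remain available, and $c_0$ is defined as before.

**Theorem 4.1** *Let $\alpha=\beta$, and suppose $r(n)^2\ge r(n-1)r(n+1)$ for all $n\ge1$. Define $\tau$ by (16), and let $k$ be the least odd positive integer with $\tau(k)\le m+k+1$. Then $K_2^*=0$ if and only if*
$$cm\ge\max\{m+k-1,\ \tau(k)\},$$
*and in that case $K_1^*=k$.*

**Proof:** We have $r(1)>0$. Also $r(n)-r(n+1)=P(N>n)$ is positive whenever $r(n)$ is. So $r$ has the three properties used in the proof of Theorem 3.1(iii). □

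**Theorem 4.2** *Let $P(N=i)=p(1-p)^{i-1}$ for $i\ge1$, where $0<p<1$. For all $\alpha$ and $\beta$, we have $K_2^*=0$ whenever $c(c\kappa-m-2)\ge1+1/p$. For fixed $\alpha$ and $\beta$, as $p\to0$,*
$$c_0=\frac1{\sqrt{2p(\alpha+\beta)}}+O(p^{-1/4}).$$
*When $\alpha=\beta$, Theorem 4.1 gives $c_0$ exactly, with*
$$\tau(j)=\frac{m(1-p)^2}{(j+1)p(2-p)}-1 .$$

**Proof:** Here $r(n)=(1-p)^n/p$ is log-concave, and (16) gives the stated $\tau$. Replace $N$ by $1/p$ in (7) and (8). Then (7) holds because $p\ge p/(1+p)$ and $p(2-p)\ge2p/(1+p)$. Also (8) holds because $1-jp\le(1-p)^j\le e^{-jp}$. The proofs of Theorem 3.1(i) and (ii) thus apply with $1/p$ in place of $N$. □

## 5. DISCUSSIONS

For symmetric priors the threshold has a simple reading. Plan the trial as if arm 2 were known, which gives $k$ first-stage patients on arm 1. Arm 1 then ends the stage with posterior sample size $m+k$, and (17) shows that
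$$|mc_0-(m+k)|\le1 .$$
So, to within one patient, arm 2 is omitted exactly when its prior already holds as many observations as arm 1 is going to have. Since $k=\sqrt{mN/2}+O(1)$ for known $N$, the error in Theorem 3.1(ii) improves to $O(1)$ when $\alpha=\beta$. The irregular dependence of $c_0$ on $\alpha$ in Yue's computations comes from the jumps of $k$ and the alternation between the two terms of the maximum.

Two questions remain. For $\alpha\ne\beta$ we have the sharp leading term but no exact formula, and we do not claim that the exponent $1/4$ in the remainder is best possible. We have also kept the prior means equal, as in Yue's main theorem. With unequal means the two arms have different immediate costs, and the threshold in that setting is not determined here.
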